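# WHEN EXPOSURE IS NOT ENOUGH: AUDITING BOUNDARIES IN NETWORK EXPERIMENTS WITH SMOOTH DIRECT EFFECTS

Claude

*Autonomous unpublished manuscript*

## Abstract

An exposure audit reveals who receives an intervention, but the usual exposed–unexposed contrast is biased when assignments also affect outcomes directly. We show that the effect of receipt can still be estimated when these direct effects are large but smooth. Suppose that assignments are independent, outcomes are bounded and additive in a binary exposure with overlap, and each assignment affects at most $D$ of the $n$ units. Each unit has an unknown direct effect with smoothness $s$ in $L^q$, to which no single assignment contributes more than $\kappa$. Put $\sigma=s-1/q$. If $\sigma>0$ and the exposure mechanism is supplied, the worst-case minimax error has order $\kappa+(n/D)^{-\sigma/(2\sigma+1)}$. The second term is the rate of a one-dimensional regression discontinuity design. The upper bound holds for every mechanism, however irregular and however many assignments it reads. If $\sigma\le0$ and $\kappa>0$, uniformly consistent estimation is impossible. When the mechanism is unknown and $0<\kappa\le\varepsilon$, about $\varepsilon^{-2-1/\sigma}$ labels from invariant local probes are necessary for error of order $\varepsilon$. They suffice when $n/D$ is at least as large, up to logarithmic factors in $1/\varepsilon$ and neighborhood size. The proofs rest on an isoperimetric inequality that gives every binary mechanism a boundary large enough for estimation.

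## 1 Introduction

Suppose a platform assigns some users to share a health message, and a ranking algorithm decides which of their contacts see it. A contact with many assigned friends is more likely to see the message. The same contact is also more likely to hear about it in conversation. Comparing those who saw the message with those who did not mixes the two paths, even though the assignment was randomized.

Anonymous (2026) separates the two links in this problem. Bridge experiments measure receipt under chosen assignments, and so audit the link from assignment to exposure. The link from exposure to outcome is covered by *outcome sufficiency*, the assumption that assignments act only through receipt. That paper observes that exposure labels cannot test this assumption. Its Theorem 5.7 allows a violation by adding twice the violation's size to the error bound, and this term does not shrink with more units or more labels.

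We show that exposure labels can remove this bias when the direct path is smooth. Receipt is binary, so it must jump somewhere in assignment space. A direct effect spread over many friends changes gradually. An audit can therefore look for units whose realized assignment lies near a jump and run a regression discontinuity analysis on them.

Nothing is known in advance about this boundary. A ranking algorithm may read thousands of discrete inputs and have no running variable. Each unit has its own mechanism and its own direct-effect function, and its outcome is observed once. Nevertheless, under independent assignments and an additive effect of receipt, the resulting rate is never worse than the worst-case rate for a simple threshold, apart from the direct effect of one sender.

There are three contributions.

- **A boundary inequality.** Under any product design, every binary mechanism has usable boundary mass at least proportional to its variance times the bandwidth (Theorem 5.1).
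- **Inference without outcome sufficiency.** Under the additive, bounded and smooth model of Section 3, boundary weights give finite-sample intervals with radius of order $\kappa+(n/D)^{-\sigma/(2\sigma+1)}$. Both terms, and the condition $\sigma>0$, are necessary in the worst case (Theorems 5.2 and 5.4).
- **The cost of finding the boundary.** In the same model, we determine the worst-case number of exposure labels up to logarithmic factors. The audit needs known neighborhoods and invariant probes, but no description of the mechanism (Theorem 5.5).

## 2 Related Work

**Misspecified exposure.** Aronow & Samii (2017) estimate effects under a correct exposure mapping. Under misspecification, such estimators target design-dependent contrasts that include the other paths (Leung, 2022; Sävje, 2024; Park & Yang, 2026). Sensitivity analyses give bounds whose width reflects the assumed violation (Schröder et al., 2026; Anonymous, 2026). Gao et al. (2026) show that an exposure model cannot be tested against a larger one without further outcome restrictions. Our restriction is smoothness. It covers the low-order interactions of Cortez-Rodriguez et al. (2023), but applies only to the direct path.

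**Discontinuities and invalid instruments.** Identification from a jump, and its one-dimensional rates, are classical (Hahn et al., 2001; Porter, 2003). The closest idea is that of Narita & Yata (2021), who find an algorithm's decision boundary by perturbing its inputs. They work in fixed dimension and, for deterministic rules, assume a twice differentiable boundary. Cattaneo et al. (2025) show that irregular boundaries can slow distance-based estimators. Dal Torrione et al. (2024) study discontinuities under interference with observed running variables. Guo et al. (2022) handle invalid instruments when the first stage is more nonlinear than the violation. Theorem 5.1 shows that, up to single-sender effects, a binary exposure always supplies a quantitative separation of this kind.

**Isoperimetry and Boolean testing.** Theorem 5.1 is related to the inequality of Talagrand (1993), the Fourier tail bound of Bourgain (2002), and Majority is Stablest (Mossel et al., 2010). The last two need very small influences, whereas our statement covers all functions. The semigroup argument follows Ledoux (1994) and Klartag et al. (2016). Charging each edge to one endpoint comes from the robust inequalities of Khot et al. (2018) and Eldan et al. (2022). The audit adapts edge search from Boolean function testing (Chen et al., 2017) and the waiting-time weights of Neu & Bartók (2013).

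## 3 Causal Model and Smooth Direct Paths

### 3.1 Notation

Finitely many *senders* $j$ receive independent assignments $Z_j$. Each has a law $\mu_j$ with positive mass on every point of a finite set. Norms and expectations of functions refer to the product law $\mu$.

An *edge* joins assignments $z\sim z'$ that differ in exactly one coordinate $j$. Its rate is $c(z,z')=\mu_j(z'_j)$. Its weight $\nu(e)=\mu(z)c(z,z')$ is symmetric in the endpoints.

Let $P_t(z,\cdot)$ be the law obtained by independently redrawing each coordinate of $z$ from the design with probability $1-e^{-t}$. Write $P_tf(z)$ for the mean of $f$ under this law.

### 3.2 Receipt and the causal target

Unit $i\in[n]$ has physical exposure $E_i(z)\in\{0,1\}$. Its outcome under assignment $z$, with receipt set to $e$, is $f_i(z)+\tau_ie$. We observe $Z$ and

$$Y_i(Z)=f_i(Z)+\tau_iE_i(Z).$$

The functions $f_i$ and the effects $\tau_i$ are fixed and unknown. The target is $\tau=n^{-1}\sum_i\tau_i$. Outcome sufficiency is the case in which every $f_i$ is constant.

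**Assumption 3.1** (Support and dependence). *For all $i$ and $z$, $|Y_i(z)|\le1$ and $\operatorname{Var}E_i(Z)\ge v$, where $0<v\le1/4$. Both $E_i$ and $f_i$ depend only on a footprint $S_i$ of senders. Each sender lies in at most $D\le n$ footprints.*

The effective sample size is $N=n/D$. Footprints may be arbitrarily large.

### 3.3 Smoothness

Fix $s>0$, $q\in[1,\infty]$ and $L>0$. Put $k=\lceil s/2\rceil$ and $\sigma=s-1/q$.

**Assumption 3.2** (Smooth direct path). *For every $i$,*

$$\|(I-P_t)^kf_i\|_q\le Lt^{s/2}\quad(0<t\le1),\tag{1}$$

$$|f_i(z)-f_i(z')|\le\kappa\quad(z\sim z').\tag{2}$$

Condition (1) is the usual semigroup form of Besov smoothness. It limits the response to redrawing a small fraction of the senders. Condition (2) limits the direct effect of any one sender. Neither makes $f_i$ small. Appendix A verifies three examples.

1. *Dose response.* Let $Z_j\in\{0,1\}$, and let $f_i$ be a constant plus a logistic function of $\sum_jw_{ij}(Z_j-\mathbb EZ_j)$, with unknown weights satisfying $\sum_jw_{ij}^2\le1$. Then $s=2$, $q=\infty$, $L=1$ and $\kappa=\max|w_{ij}|$ are valid.
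2. *Bounded total influence.* If $\sum_j\mathbb E\operatorname{Var}(f_i\mid Z_{-j})\le L^2$, then (1) holds with $s=1$ and $q=2$.
3. *Low-order interactions.* If $f_i$ has variance at most one and interactions of order at most $m$, then (1) holds with $q=2$, $s=2k$ and $L=m^k$, for every $k$.

In the first example, take $d$ fair coins, weights $d^{-1/2}$, majority exposure and $\tau_i=0$. As $d$ grows, $\kappa$ tends to zero, while the exposed–unexposed contrast tends to a positive constant.

Below, $C$ and $c$ denote positive constants that depend only on $(s,q,L,v)$.

## 4 Boundary Auditing

**Weights for a supplied mechanism.** Fix a binary function $g$ and a bandwidth $h\in(0,1]$. Define

$$\mathsf R=(I-P_{h^2})^k,\qquad r=\mathsf Rg,\qquad B=\{|r|>1/4\},\qquad\psi=\operatorname{sign}(r)\mathbf 1_B.$$

The set $B$ contains the assignments where exposure differs substantially from its local smooth fit.

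Some mechanisms jump mainly through one pivotal sender, and $B$ can miss these jumps. Let $H$ be the set of edges with both endpoints outside $B$ across which $g$ changes. Put

$$\deg(z)=\sum_{z':\,zz'\in H}c(z,z'),\qquad\lambda(z)=\sum_{z':\,zz'\in H}\frac{c(z,z')}{\max\{\deg(z),\deg(z')\}}\in[0,1].$$

The *boundary mass* is $\beta(g)=\mu(B)+\mathbb E\lambda$. The weight and the estimator are

$$U=\mathsf R\psi+(2g-1)\lambda,\qquad W^g=\frac{U}{\mathbb E[Ug]},\qquad\widehat\tau=\frac1n\sum_iW^{E_i}(Z)\,Y_i(Z).\tag{3}$$

The first part of $U$ nearly annihilates functions satisfying (1). The second compares assignments that differ in one sender, so it nearly annihilates functions satisfying (2).

**Weights from probes.** Suppose now that $g=E_i$ can only be evaluated, and that its footprint has at most $d$ senders. Put $A=2^k/h$. Let $\ell_*$ be the least integer with $2^{\ell_*}\ge64A^2$, and let $J=\ell_*+\lceil\log_2(4d)\rceil$. The following routines use fresh randomness at each call. In them, $Z^{(l)}$ denotes a draw from $P_{lh^2}(z,\cdot)$.

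1. *Residual.* Average $K$ independent copies of $\sum_{l=0}^k(-1)^l\binom klg(Z^{(l)})$ to obtain $\widehat r(z)$. Set $\widehat\psi(z)=\operatorname{sign}(\widehat r)\mathbf 1\{|\widehat r|>3/16\}$.

2. *Mutual search.* Draw $\widetilde z\sim\mu$, a uniform level $\ell\in\{0,\dots,\ell_*\}$, and independent uniform marks $x_j\in[0,1)$ for $j\in S_i$. For an interval $I$, let $z^I$ be $z$ with the coordinates marked in $I$ taken from $\widetilde z$.
   - Start from $I=[0,2^{-\ell})$. Until $I$ has length $2^{-J}$, replace it by its left half $I_0$ if $g(z^{I_0})\ne g(z)$, and by its right half otherwise.
   - The search *proposes* $j$ if $x_j$ is the only mark in the final interval and $g(z^I)\ne g(z)$.
   - In that case, swap $z_j$ with $\widetilde z_j$ and repeat the search with the same level and marks. Set $V(z)=1$ if both searches propose $j$. In every other case set $V(z)=0$.

3. *Raw weight.* Set $\widetilde U(z)=\sum_{l=0}^k(-1)^l\binom kl\widehat\psi(Z^{(l)})+(2g(z)-1)V(z)$.

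4. *Normalization.* To toss a coin, draw a fresh $Z'\sim\mu$ and independently evaluate $\widehat\psi$, $\widehat r$ and $V$ there. Report heads with probability $2^{-k}\{(\widehat\psi\,\widehat r)_++V/2\}$. Let $T$ count the tosses up to the first head. The final weight is $\widetilde W=2^{-k}T\,\widetilde U(Z)$. No coin is tossed when $\widetilde U(Z)=0$.

The audit averages $\widetilde WY_i$ over uniformly sampled units. Appendix D specifies $h$, $K$, the sample size and the budget cap.

## 5 Boundary Mass, Honest Inference, and Label Complexity

Theorem 5.1 shows that a usable boundary always exists. Theorem 5.2 turns it into an interval, and Theorem 5.4 shows that the rate is optimal. Theorem 5.5 counts the labels needed when the mechanism is unknown. Proofs are in Appendices A–E.

### 5.1 Every mechanism has a usable boundary

**Theorem 5.1** (Boundary inequality). *For every finite product design, every binary function $g$, every integer $k\ge1$ and every $h\in(0,1]$,*

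$$\beta(g)\ge2^{-k-2}\,h\operatorname{Var}(g).$$

The constant does not depend on the number of senders or on their assignment probabilities. For $k=1$, the theorem gives two alternatives for a balanced mechanism. Either redrawing about an $h^2$ fraction of the senders changes exposure with probability at least of order $h$, or some single sender is pivotal with probability at least of order $h$. The weights in (3) use both possibilities.

### 5.2 Inference without outcome sufficiency

**Theorem 5.2** (Finite-sample interval). *Let Assumptions 3.1 and 3.2 hold, and let the mechanism be supplied. For $h\in(0,1]$ and $\alpha\in(0,1)$, put $\beta_0=2^{-k-2}vh$ and $x=\log(2/\alpha)/(N\beta_0)$. With probability at least $1-\alpha$,*

$$|\widehat\tau-\tau|\le\kappa+4Lh^s\beta_0^{-1/q}+2^{k+3}(\sqrt x+x).\tag{4}$$

*If $\sigma>0$ and $h=N^{-1/(2\sigma+1)}$, then*

$$\mathbb E|\widehat\tau-\tau|\le\kappa+CN^{-\sigma/(2\sigma+1)}.$$

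For the dose-response example, the error has order $\kappa+N^{-2/5}$. For bounded total influence it has order $\kappa+N^{-1/4}$. The target gives equal weight to every unit, because each weight is normalized using that unit's own mechanism.

These intervals fit into the audit of Anonymous (2026). There, a finite class contains the true mechanism, and predictably chosen probes return labels with known conditional likelihoods $L_t(g)$. Given fixed positive weights $w_g$ summing to one, candidate $g$ is retained until $\sum_{g'}w_{g'}L_t(g')/L_t(g)$ first reaches $1/\delta$.

**Corollary 5.3** (Anytime envelope). *In that setting, let Assumptions 3.1 and 3.2 hold, and let every candidate have exposure variances at least $v$. Give each candidate the interval (4) computed from its own weights. With probability at least $1-\alpha-\delta$, the hull of the retained intervals contains $\tau$ at all audit times.*

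### 5.3 What no estimator can improve

**Theorem 5.4** (Minimax lower bound). *Let $D$ divide $n$, and let $0<\kappa\le1$. There are a fair-coin design and a known mechanism with the following property. For every estimator, some outcomes satisfying Assumptions 3.1 and 3.2 make the error at least*

$$\begin{cases}c\,\{\kappa+N^{-\sigma/(2\sigma+1)}\},&\sigma>0,\\ c,&\sigma\le0,\end{cases}$$

*with probability at least $0.4$.*

Majority exposure forces the term in $N$ and the failure at $\sigma\le0$. Exposure determined by one sender forces the term $\kappa$. Together with Theorem 5.2, this shows that these two simple families already exhibit the worst case.

### 5.4 How many labels locate the boundary?

A probe selects a unit $i$, sets an assignment on $S_i$, and returns a label for $E_i(z)$. Given the past, each label is wrong with probability at most a known $\eta<1/2$. Probes return no outcomes.

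**Theorem 5.5** (Label complexity). *Let Assumptions 3.1 and 3.2 hold with $\sigma>0$. Let the footprints be known and the mechanism unknown.*

*(a) Suppose the footprints have size at most $d$. For $\varepsilon\in(0,1)$, put $\Lambda=\log(ed/\varepsilon)$ and $\gamma=\frac32(1+1/\sigma)$. If $N\ge\varepsilon^{-2-1/\sigma}\Lambda^\gamma$, an audit using at most*

$$C(1-2\eta)^{-2}\,\varepsilon^{-2-1/\sigma}\Lambda^{\gamma+2}$$

*labels estimates $\tau$ within $\kappa+C\varepsilon$ with probability at least $0.9$.*

*(b) Let $M\ge1$ and $0<\kappa\le1$, and let $D$ divide $n$. There is a fair-coin design, with footprints of size polynomial in $M$ and $1/\kappa$, on which every adaptive audit using at most $M$ exact labels errs by at least $cM^{-\sigma/(2\sigma+1)}$ with probability at least $0.4$, for some admissible mechanism and outcomes.*

Part (b) holds however large $n$ is, and it lets the auditor choose probes after seeing all outcomes. Under the smoothness of the dose-response example, the optimal count is $\varepsilon^{-5/2}$ up to logarithms. The footprint size enters only through its logarithm, although a mechanism's truth table can have $2^d$ entries or more.

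### 5.5 Overlapping neighborhoods and varying effects

The rate in $N$ is attained when groups of units share their entire footprints. It improves when footprints overlap only slightly.

**Proposition 5.6** (Small pairwise overlap). *In Theorem 5.2, let $\sigma>0$ and let the assignments be fair coins. Suppose each pair of senders lies in at most $D_2$ footprints, with $1\le D_2\le D$. For $h=(D_2/n)^{1/(2\sigma+1)}$,*

$$\mathbb E|\widehat\tau-\tau|\le\kappa+C\sqrt{D\log(en)/n}+C(D_2/n)^{\sigma/(2\sigma+1)}.$$

Under outcome sufficiency, inverse-probability weighting has an error bound of order $\sqrt{D/n}$. When $\sigma=2$, $D_2=1$ and $D\ge n^{1/5}$, dropping sufficiency therefore adds only $\kappa$ and a factor $\sqrt{\log n}$ to that bound.

**Proposition 5.7** (Two relaxations).

*(a) For each unit, freeze a prespecified set of senders in the definitions of $P_t$ and of edges. Then (4) holds if Assumption 3.2 holds with these definitions and $\mathbb E\operatorname{Var}(E_i\mid\text{frozen assignments})\ge v$.*

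*(b) Let $s\le2$, and replace $\tau_i$ by a function $\tau_i(z)$ of the footprint that satisfies (1). Then (4) holds, with $8L$ in place of $4L$, for the target $n^{-1}\sum_i\int\tau_i\,dQ_i$. Here $Q_i$ is a probability law determined by the design, $E_i$ and $h$.*

Part (a) permits a large direct effect of a unit's own assignment. Part (b) permits interactions between receipt and the direct path.

## 6 Discussion

Exposure labels can serve two purposes. They can distinguish candidate mechanisms, and they can locate the assignments at which receipt changes while a smooth direct path barely moves. The second use addresses a bias that remains even when the mechanism is known. It also changes which probes are useful: the audit above perturbs the realized assignment and does not try to reconstruct the mechanism.

## 7 Limitations

Smoothness and the bound $\kappa$ are assumptions, and the interval takes them as inputs. The results need independent assignments and do not cover complete randomization. Without additivity, the target is a boundary average that depends on the bandwidth. Probes must preserve the main mechanism and control a whole footprint. The lower bounds are worst-case statements, so particular mechanisms may be easier. The constants are conservative, the logarithmic gap in Theorem 5.5 remains open, and no experiments are reported.

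## References

Anonymous. When randomization is not enough: Auditing exposure in network experiments. Submission to ICLR 2027, 2026.

P. M. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 2017.

J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel Journal of Mathematics*, 2002.

M. D. Cattaneo, R. Titiunik, and R. R. Yu. Estimation and inference in boundary discontinuity designs: Distance-based methods. arXiv:2510.26051, 2025.

X. Chen, E. Waingarten, and J. Xie. Boolean unateness testing with $\widetilde O(n^{3/4})$ adaptive queries. *FOCS*, 2017.

M. Cortez-Rodriguez, M. Eichhorn, and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 2023.

E. Dal Torrione, T. Arduini, and L. Forastiere. Regression discontinuity designs under interference. arXiv:2410.02727, 2024.

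R. Eldan, G. Kindler, N. Lifshitz, and D. Minzer. Isoperimetric inequalities made simpler. arXiv:2204.06686, 2022.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

C. Gao, C. Harshaw, F. Sävje, and Y. Wang. On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726, 2026.

Z. Guo, M. Zheng, and P. Bühlmann. Robustness against weak or invalid instruments: Exploring nonlinear treatment models with machine learning. arXiv:2203.12808, 2022.

J. Hahn, P. Todd, and W. van der Klaauw. Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica*, 2001.

S. Khot, D. Minzer, and M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM Journal on Computing*, 2018.

B. Klartag, G. Kozma, P. Ralli, and P. Tetali. Discrete curvature and abelian groups. *Canadian Journal of Mathematics*, 2016.

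M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proceedings of the AMS*, 1994.

M. P. Leung. Causal inference under approximate neighborhood interference. *Econometrica*, 2022.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 2010.

Y. Narita and K. Yata. Algorithm is experiment: Machine learning, market design, and policy eligibility rules. arXiv:2104.12909, 2021.

G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Y. Park and X. Yang. Decomposition of spillover effects under misspecification: Pseudo-true estimands and a local-global extension. arXiv:2602.12023, 2026.

J. Porter. Estimation in the regression discontinuity model. Manuscript, 2003.

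F. Sävje. Causal inference with misspecified exposure mappings: Separating definitions and assumptions. *Biometrika*, 2024.

M. Schröder, M. Oprescu, S. Feuerriegel, and N. Kallus. Causal inference on networks under misspecified exposure mappings: A partial identification framework. arXiv:2602.03459, 2026.

M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 1993.

# Appendices

## A Notation and Auxiliary Facts

The operators $P_t$ are self-adjoint and contract every $L^q$ norm. Their generator is

$$\mathcal LF(z)=\sum_{z'\sim z}c(z,z')\{F(z')-F(z)\}.$$

Since $I-P_t=-\int_0^tP_u\mathcal L\,du$,

$$\|(I-P_t)^kF\|_q\le\min\{t^k\|\mathcal L^kF\|_q,\ 2^k\|F\|_q\}.\tag{5}$$

Write $\Delta_eF$ for the difference of $F$ across an edge, in a fixed orientation. Define

$$|\nabla F|^2(z)=\sum_{z'\sim z}c(z,z')\{F(z')-F(z)\}^2,\qquad\mathcal E(F,G)=\sum_e\nu(e)\,\Delta_eF\,\Delta_eG=-\mathbb E[F\mathcal LG].$$

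An edge *touches* a set $S$ if it has an endpoint in $S$. Charging each such edge to an endpoint in $S$ and applying Cauchy–Schwarz there gives

$$\sum_{e\text{ touching }S}\nu(e)|\Delta_eF||\Delta_eG|\le\mathbb E\big[\mathbf 1_S|\nabla F||\nabla G|\big].\tag{6}$$

We also use the orthogonal Hoeffding decomposition $F=\sum_SF_S$ over sets of senders (O'Donnell, 2014, Chapter 8). It satisfies $P_tF_S=e^{-t|S|}F_S$ and

$$\mathcal E(F,F)=\sum_S|S|\,\|F_S\|_2^2=\sum_j\mathbb E\operatorname{Var}(F\mid Z_{-j}).$$

If $X_i$ depends only on $S_i$, then $(X_i)_S=0$ unless $S\subseteq S_i$. Cauchy–Schwarz therefore gives

$$\operatorname{Var}\sum_iX_i\le\sum_{S\ne\varnothing}\#\{i:S\subseteq S_i\}\sum_i\|(X_i)_S\|_2^2\le D\sum_i\operatorname{Var}X_i.\tag{7}$$

**The examples of Section 3.3.** Let $\phi$ be the logistic function and let $x$ be the dose. Taylor's theorem gives $|\mathcal Lf_i+x\phi'(x)|\le\|\phi''\|_\infty/2$. Hence $\|\mathcal Lf_i\|_\infty\le1$, and (5) proves (1). Condition (2) follows from $|\phi'|\le1$. The other two examples follow from $(1-e^{-t|S|})^2\le t|S|$ and $(1-e^{-t|S|})^k\le(t|S|)^k$.

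The next lemma is the standard reverse Poincaré inequality. We include a proof to show that its constant does not depend on the design.

**Lemma A.1** (Gradient bound). *For binary $g$ and $t>0$, $|\nabla P_tg|\le\frac12(e^t-1)^{-1/2}$ everywhere, and $|\Delta_eP_tg|\le e^{-t}$ on every edge.*

*Proof.* Fix $z$, draw $Z'\sim P_t(z,\cdot)$, and put $\phi_j(y)=\mathbb E[g(Z')\mid Z'_j=y]$. If $z'$ differs from $z$ only at $j$, then

$$P_tg(z')-P_tg(z)=e^{-t}\{\phi_j(z'_j)-\phi_j(z_j)\}.$$

This proves the second claim. Write the variance of $\phi_j(Z'_j)$ as a sum over unordered pairs of values, and keep the pairs containing $z_j$. This gives

$$\operatorname{Var}\phi_j(Z'_j)\ge e^{-t}(1-e^{-t})\sum_y\mu_j(y)\{\phi_j(y)-\phi_j(z_j)\}^2.$$

The coordinates of $Z'$ are independent, so $\sum_j\operatorname{Var}\phi_j(Z'_j)\le\operatorname{Var}g(Z')\le1/4$. Combining these facts proves the first claim. □

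**Lemma A.2** (Reduction to an edge sum). *Put $A=2^k/h$ and $b=\mu(B)$. There are functions $F$ and $G$ such that*

- *$0\le F\le1$, $F=g$ outside $B$, and $|\nabla F|\le A$;*
- *$|\nabla G|\le\pi/2$ and $|\Delta_eG|\le1$;*

*and*

$$\operatorname{Var}(g)\le b+\sum_e\nu(e)|\Delta_eF||\Delta_eG|.\tag{8}$$

*Proof.* Let $u=g-r=\sum_{l=1}^k(-1)^{l+1}\binom klP_{lh^2}g$. Lemma A.1 gives $|\nabla u|\le2^{k-1}/h$. Set $F=\min\{1,(2u-\frac12)_+\}$, so that $|\nabla F|\le A$. Outside $B$ we have $|u-g|\le1/4$, and hence $F=g$.

Set $G=\int_0^\infty(P_tg-\mathbb Eg)\,dt$. Its two bounds follow from Lemma A.1 and $\int_0^\infty(e^t-1)^{-1/2}dt=\pi$. Since $-\mathcal LG=g-\mathbb Eg$,

$$\operatorname{Var}(g)=\mathbb E[(g-F)(g-\mathbb Eg)]+\mathcal E(F,G).$$

The first term is at most $b$. □

## B Proofs for Boundary Mass and Inference

### B.1 Proof of Theorem 5.1

*Proof.* By (6), the edges touching $B$ contribute at most $\frac\pi2Ab$ to the sum in (8). On every other edge, $|\Delta_eF|=\mathbf 1\{e\in H\}$. In particular, $\deg\le|\nabla F|^2\le A^2$.

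For $e\in H$, let $\delta(e)$ be the larger degree of its endpoints, and assign $e$ to an endpoint with that degree. Let $o(z)$ be the sum of $c(z,z')$ over the edges assigned to $z$. With $0/0=0$,

$$\mathbb E\frac{o}{\deg}=\sum_{e\in H}\frac{\nu(e)}{\delta(e)}=\frac{\mathbb E\lambda}2,\qquad\mathbb E\deg=2\nu(H)\le2A^2\sum_{e\in H}\frac{\nu(e)}{\delta(e)}=A^2\,\mathbb E\lambda.$$

Apply Cauchy–Schwarz first at each vertex and then over vertices:

$$\sum_{e\in H}\nu(e)|\Delta_eG|\le\frac\pi2\,\mathbb E\sqrt o\le\frac\pi2\Big(\mathbb E\deg\cdot\mathbb E\frac o{\deg}\Big)^{1/2}\le\frac\pi2A\,\mathbb E\lambda.$$

Thus $\operatorname{Var}(g)\le b+\frac\pi2A\beta(g)\le4A\beta(g)$. □

### B.2 Proof of Theorem 5.2

*Proof.* Fix a unit, and write $g=E_i$ and $\beta=\beta(g)$. Theorem 5.1 gives $\beta\ge\beta_0$. For $e\in H$, let $e^1$ and $e^0$ be its exposed and unexposed endpoints. Since $\mathsf R$ is self-adjoint, every function $f$ satisfies

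$$\mathbb E[Uf]=\mathbb E[\psi\,\mathsf Rf]+\sum_{e\in H}\frac{\nu(e)}{\delta(e)}\{f(e^1)-f(e^0)\}.$$

Taking $f=g$ gives

$$a:=\mathbb E[Ug]=\mathbb E[|r|\mathbf 1_B]+\mathbb E\lambda/2\ge\beta/4.$$

Taking $f=f_i$ and using Hölder's inequality with (1) and (2) gives

$$|\mathbb E[Uf_i]|\le\beta^{1-1/q}Lh^s+\kappa\,\mathbb E\lambda/2.$$

Let $X_i=W^gY_i$. Then $\mathbb EX_i=\tau_i+\mathbb E[Uf_i]/a$, and $a\ge\mathbb E\lambda/2$, so

$$|\mathbb EX_i-\tau_i|\le4Lh^s\beta_0^{-1/q}+\kappa.\tag{9}$$

By (5), $\|U\|_\infty\le2^{k+1}$ and $\|U\|_1\le2^k\beta$. Hence

$$\|X_i\|_\infty\le K_0:=2^{k+3}/\beta_0,\qquad\|X_i\|_1\le2^{k+2},\qquad\mathbb EX_i^2\le V_0:=2^{2k+5}/\beta_0.\tag{10}$$

Each $X_i$ depends only on $S_i$. The inequality of Finner (1992) states that $\mathbb E\prod_iF_i\le\prod_i\|F_i\|_D$ for nonnegative functions of independent coordinates, when each coordinate is read by at most $D$ of them. Together with the Bernstein bound on moment generating functions, it gives, for $0<t<3/K_0$,

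$$\log\mathbb Ee^{\pm tN(\widehat\tau-\mathbb E\widehat\tau)}\le\frac1D\sum_i\log\mathbb Ee^{\pm t(X_i-\mathbb EX_i)}\le\frac{Nt^2V_0}{2(1-tK_0/3)}.$$

So, with probability at least $1-\alpha$,

$$|\widehat\tau-\mathbb E\widehat\tau|\le\sqrt{\frac{2V_0\log(2/\alpha)}N}+\frac{K_0\log(2/\alpha)}{3N}\le2^{k+3}(\sqrt x+x).$$

Adding (9) proves (4). Finally, (7), (9) and (10) give $\mathbb E|\widehat\tau-\tau|\le\kappa+Ch^\sigma+C(Nh)^{-1/2}$. Substitute the stated bandwidth. □

### B.3 Proof of Corollary 5.3

*Proof.* As in Anonymous (2026, Lemmas A.4 and A.5), the mixture likelihood ratio against the true candidate is a nonnegative supermartingale starting at one. This uses only the conditional law of the labels. By Ville's inequality, the true candidate is retained forever with probability at least $1-\delta$. Its interval contains $\tau$ with probability at least $1-\alpha$. On both events, every reported hull contains $\tau$. □

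## C Proofs of the Lower Bounds

### C.1 A smooth ramp

Take $d$ fair coins in $\{\pm1\}$, with $d$ odd. Put $X=d^{-1/2}\sum_jZ_j$ and $\iota=2/\sqrt d$. The atoms of $X$ have spacing $\iota$ and mass at most $\iota/2$, so

$$\mathbb P(|X|\le x)\le2x\qquad(x\ge\iota).\tag{11}$$

Fix a smooth nondecreasing function $\Phi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Write $F_w=\Phi(X/w)$.

**Lemma C.1.** *If $\iota\le h\le1$, then $\|(I-P_t)^kF_h\|_q\le C\max\{1,h^{-\sigma}\}\,t^{s/2}$ for $0<t\le1$.*

*Proof.* On functions of $X$, the generator acts by

$$\mathcal L\phi(x)=\frac{\phi(x+\iota)-2\phi(x)+\phi(x-\iota)}{\iota^2}-x\,\frac{\phi(x+\iota)-\phi(x-\iota)}{2\iota}.$$

Use this formula for all real $x$. The two fractions are averages of $\phi''$ and $\phi'$ over $[x-\iota,x+\iota]$. Let $w\in[h,1]$. By induction on $l\ge1$, the function $\mathcal L^l\Phi(\cdot/w)$ vanishes outside $[-(l+1)w,(l+1)w]$, and its $j$th derivative is bounded by $C_{j,l}\,w^{-j-2l}$. Therefore (5) and (11) give

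$$\|(I-P_t)^kF_w\|_q\le Ct^kw^{1/q-2k}.\tag{12}$$

If $t\le h^2$, take $w=h$. Since $k\ge s/2$, the bound is at most $Ct^{s/2}h^{-\sigma}$.

If $t>h^2$, write $F_h=F_{\sqrt t}+(F_h-F_{\sqrt t})$. Apply (12) to the first term. The second is bounded by $\mathbf 1\{|X|\le\sqrt t\}$, so (5) and (11) apply to it. The total is at most

$$Ct^{1/(2q)}=Ct^{s/2}t^{-\sigma/2}\le Ct^{s/2}\max\{1,h^{-\sigma}\}.\qquad\square$$

### C.2 Proofs of Theorem 5.4 and Theorem 5.5(b)

*Proof.* **Construction.** Split the units into $N$ groups of size $D$. The units in group $b$ share one mechanism, one outcome function, and a block of $d$ senders used by no other group. For a sign vector $\varsigma_b$, put

$$X_b(z)=d^{-1/2}\langle\varsigma_b,z_b\rangle,\qquad E_b=\mathbf 1\{X_b>0\},\qquad\Delta_b=\theta\{E_b-\Phi(X_b/h)\}.$$

Here $\theta=c_0\min\{1,h^\sigma\}$ for a small constant $c_0\le1/30$, and $d$ is the least odd integer above $4/(h\kappa)^2$. The bandwidth is chosen below. By (11), $\mathbb E\Delta_b^2\le2\theta^2h$.

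We define two priors on the outcomes. Let $\omega(x)=\frac14-x^2$. Under prior 1, draw independent $\xi_b$ uniformly from $[-\frac12,\frac12]$, and set

$$\tau_b=\theta\omega(\xi_b),\qquad f_b=\xi_b-\tau_b\Phi(X_b/h).$$

Then $Y_b=\xi_b+\omega(\xi_b)\Delta_b$. For small $c_0$, Lemma C.1 gives (1), and the choice of $d$ gives (2).

For $|\Delta|\le1/2$, the map $x\mapsto x+\omega(x)\Delta$ is an increasing bijection of $[-\frac12,\frac12]$ whose derivative is within $|\Delta|$ of one. Thus the outcomes are bounded. Given $\Delta_b=\Delta$, the outcome has a density $p_\Delta$ on this interval, with $p_\Delta\ge2/3$ and $|p_\Delta-1|\le2|\Delta|$.

Under prior 0, set $\tau_b=0$, and let the $f_b$ be independent constants drawn from the density $\bar p=\mathbb Ep_{\Delta_b}$. Both priors satisfy Assumptions 3.1 and 3.2. For every $y\in[-\frac12,\frac12]$,

$$\mathbb E\Big(\frac{p_{\Delta_b}(y)}{\bar p(y)}-1\Big)^2\le\frac94\,\mathbb E\{p_{\Delta_b}(y)-1\}^2\le18\theta^2h.\tag{13}$$

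**Known mechanism.** Take all signs positive. The outcome $Y_b$ has the same law under both priors. Given $Y_b=y$, the likelihood ratio of $Z_b$ is $p_{\Delta_b}(y)/\bar p(y)$. Relative entropy is at most the chi-square divergence, so (13) bounds the relative entropy of the full data by $18N\theta^2h$. Choose $h=N^{-1/(2\sigma+1)}$ if $\sigma>0$, and $h=1/N$ otherwise. The bound is then $18c_0^2$.

**Unknown mechanism.** Draw the $\varsigma_b$ independently and uniformly. Then $X_b(Z)$ is independent of $Z$, so the main data $(Z,Y)$ have the same law under both priors. Given these data, the sign vectors are independent. They are uniform under prior 0 and have likelihood ratio $p_{\Delta_b}(Y_b)/\bar p(Y_b)$ under prior 1.

Reveal $\varsigma_b$ when group $b$ is first probed, which can only help the auditor. At most $M$ groups are revealed. Since (13) is uniform in $y$, the chain rule bounds the relative entropy of any adaptive transcript by $18M\theta^2h$. For $h=M^{-1/(2\sigma+1)}$, this is again $18c_0^2$.

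**From testing to estimation.** In both cases, Pinsker's inequality bounds the total variation distance by $3c_0\le0.1$. Under prior 0, $\tau=0$. Under prior 1, Jensen's inequality gives

$$\mathbb E(\tau/\theta)^{-1/2}\le\mathbb E\,\omega(\xi_b)^{-1/2}=\pi,$$

so $\tau\ge10^{-4}\theta$ with probability at least $0.96$. Consider the event that the estimate is at least $10^{-4}\theta/2$. It shows that the two probabilities of an error of at least $10^{-4}\theta/2$ sum to at least $1-0.1-0.04$. One of them therefore exceeds $0.4$, and so does the error probability at some fixed model in that prior's support. This proves Theorem 5.5(b), and all of Theorem 5.4 except the term $\kappa$.

**The single-sender term.** Let each $E_i$ be its own fair coin, and put $\theta=\min\{\kappa,L\}$. The models $(\tau_i,f_i)=(0,0)$ and $(\tau_i,f_i)=(\theta,-\theta E_i)$ give identical data. Both are admissible, since $\|(I-P_t)^kE_i\|_q\le t^k$. Under one of them, the error is at least $\theta/2\ge c\kappa$ with probability at least $1/2$. Use whichever construction gives the larger bound. □

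## D Proof of the Label Upper Bound

### D.1 Mutual search finds enough of the boundary

Let $m_\ell=\mathbb P\{V(Z)=1\mid\text{level }\ell\}$, and let $\bar m=\mathbb EV(Z)$ be the average over levels.

**Lemma D.1.** *We have $\mathbb E[Vg]=\bar m/2$. If $f$ satisfies (2), then $|\mathbb E[V(2g-1)f]|\le\kappa\bar m/2$. Moreover,*

$$\mu(B)+\bar m\ge c\,h\,J^{-3/2}\operatorname{Var}(g).$$

*Proof.* Consider the event that both searches propose $j$. Swapping $Z_j$ and $\widetilde Z_j$ preserves the joint law and this event. On the event, it flips $g(Z)$ and changes $f(Z)$ by at most $\kappa$. Summing over $j$ proves the first two claims.

**Step 1: stable edges are found.** Let $\rho_l(z)$ be the probability that $g$ changes when each coordinate of $z$ is redrawn with probability $2^{-l}$. For $0\le\ell\le\ell_*$, define

$$B_\ell=\Big\{z:\sum_{l=\ell+1}^J\rho_l(z)>\frac18\Big\}.$$

Let $H_\ell$ be the set of edges that do not touch $B_\ell$ and across which $g$ changes. The sets $B_\ell$ decrease in $\ell$, so the sets $H_\ell$ increase.

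Fix an edge $zz'\in H_\ell$ in direction $j$. Condition on $Z=z$, on $\widetilde Z_j=z'_j$, and on a mark $x_j<2^{-\ell}$. Follow the dyadic intervals containing $x_j$. For $\ell<l\le J$, let $R_l$ be the set of other senders marked in the left half, of length $2^{-l}$, that is tested on this path.

Suppose that, for every $l$, replacing the coordinates in $R_l$ by those of $\widetilde Z$ changes neither $g(z)$ nor $g(z')$. Then both searches move left exactly when $x_j$ lies in the left half. If $x_j$ is also the only mark in the final interval, both propose $j$.

Each other sender lies in $R_l$ independently with probability $2^{-l}$. So the replacement changes $g(z)$ with probability at most $\rho_l(z)/(1-2^{-l})\le2\rho_l(z)$, and similarly for $z'$. The total failure probability is at most $\frac14+\frac14+d2^{-J}\le\frac34$. Success events for different $j$ are disjoint. Summing over both orientations of each edge gives

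$$m_\ell\ge2^{-\ell-1}\nu(H_\ell).\tag{14}$$

**Step 2: the mass of unstable assignments.** Take $F$, $G$ and $b$ from Lemma A.2. Put $\mathcal I=\mathcal E(F,F)$ and $Q=Jb+\sum_\ell m_\ell$.

For $l\ge1$, redrawing with probability $2^{-l}$ corresponds to $P_t$ with $t\le2^{1-l}$. Let $Z'$ be the redrawn assignment. Since $F=g$ outside $B$,

$$\mathbb E\rho_l\le2b+\mathbb E\{F(Z)-F(Z')\}^2\le2b+2t\mathcal I\le2b+2^{2-l}\mathcal I.$$

Markov's inequality gives

$$\mu(B_\ell)\le16Jb+32\cdot2^{-\ell}\mathcal I.\tag{15}$$

An edge across which $F$ changes either touches $B\cup B_{\ell_*}$ or lies in $H_{\ell_*}$. By (6), (14) and (15),

$$\mathcal I\le A^2\{b+\mu(B_{\ell_*})\}+\nu(H_{\ell_*})\le17JA^2b+32A^22^{-\ell_*}\mathcal I+2^{\ell_*+1}m_{\ell_*}.$$

Since $64A^2\le2^{\ell_*}<128A^2$, the middle term is at most $\mathcal I/2$. Hence $\mathcal I\le CA^2Q$. Substituting in (15) gives

$$\mu(B_\ell)\le C2^{-\ell}A^2Q\qquad(0\le\ell\le\ell_*).\tag{16}$$

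**Step 3: summation over levels.** We bound the sum in (8) in three parts.

- The edges touching $B\cup B_{\ell_*}$ contribute at most $CAQ$, by (6) and (16).
- The edges of $H_0$ contribute at most $\nu(H_0)\le2m_0$.
- For $1\le\ell\le\ell_*$, every edge of $H_\ell\setminus H_{\ell-1}$ touches $B_{\ell-1}$. By Cauchy–Schwarz, (6), (14) and (16), these edges contribute at most
$$\frac\pi2\sqrt{\nu(H_\ell)\,\mu(B_{\ell-1})}\le CA\sqrt{Qm_\ell}.$$

Since $\ell_*+1\le J$, we have $\sum_\ell\sqrt{m_\ell}\le\sqrt{JQ}$. Thus $\operatorname{Var}(g)\le CA\sqrt J\,Q$. Finally, $Q\le J(b+\bar m)$. □

### D.2 Proof of Theorem 5.5(a)

*Proof.* Set $h=(\varepsilon\Lambda^{-3/2})^{1/\sigma}$ and $N'=\lceil\varepsilon^{-2-1/\sigma}\Lambda^\gamma\rceil$. Then $J\le C\Lambda$ and $\log N'\le C\Lambda$. Sample $N'$ units independently and uniformly, and let $\widetilde\tau$ be the average of their values $\widetilde WY_i$. Assume first that labels are exact.

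**An idealized audit.** We first analyze a version with two changes. Inside $\widehat\psi$, any estimate with $|\widehat r-r|>1/16$ is replaced by $r$. In the coin, the separate factor $\widehat r$ is always replaced by $r$.

Fix a unit, and put $p(z)=\mathbb P\{\widehat\psi(z)\ne0\}$. Then

$$\mathbf 1_B\le p\le\mathbf 1\{|r|>1/8\},\qquad\mathbb E\widehat\psi(z)=\operatorname{sign}(r(z))\,p(z).$$

Let $\beta'=\mathbb Ep+\bar m$. Lemma D.1 gives $\beta'\ge ch\Lambda^{-3/2}$. Self-adjointness of $\mathsf R$ and the same lemma give

$$a:=\mathbb E[\widetilde Ug]=\mathbb E[p|r|]+\bar m/2\ge\beta'/8,\qquad|\mathbb E[\widetilde Uf_i]|\le(\beta')^{1-1/q}Lh^s+\kappa\bar m/2.$$

Each $Z^{(l)}$ has marginal law $\mu$, so $\mathbb P(\widetilde U\ne0)\le(k+1)\beta'\le Ca$. Also $|\widetilde U|\le2^k+1$.

The coin shows heads with probability $2^{-k}a$, independently of $(Z,\widetilde U)$. Hence $\mathbb E[2^{-k}T]=1/a$ and $\mathbb E(2^{-k}T)^2\le2/a^2$. It follows that

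$$|\mathbb E[\widetilde WY_i]-\tau_i|\le\kappa+Ch^\sigma\Lambda^{3/(2q)}\le\kappa+C\varepsilon,\qquad\mathbb E(\widetilde WY_i)^2\le\frac Ca\le\frac{C\Lambda^{3/2}}h.$$

The expected number of tosses actually made is $\mathbb P(\widetilde U\ne0)\,2^k/a\le C$.

Given $Z$, the $N'$ terms of $\widetilde\tau$ are independent. Their conditional mean is an average of $n$ functions of the footprints, to which (7) applies. The law of total variance gives

$$\operatorname{Var}\widetilde\tau\le\frac{C\Lambda^{3/2}}h\Big(\frac1{N'}+\frac1N\Big)\le C\varepsilon^2.$$

By Chebyshev's inequality, $|\widetilde\tau-\tau|\le\kappa+C\varepsilon$ with probability at least $0.99$. By Markov's inequality, there is a constant $C_1$ such that the audit makes at most $C_1N'$ raw-weight evaluations and coin tosses with probability at least $0.99$. We stop and output zero if this cap would be exceeded.

**Removing the idealization.** The estimate $\widehat r$ is unbiased and bounded in absolute value by $2^{k-1}$. Hoeffding's inequality gives

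$$\mathbb P(|\widehat r-r|>1/16)\le\zeta:=2\exp\{-K/(128\cdot4^k)\}.$$

So each actual call to $\widehat\psi$ agrees with its idealized version except with probability $\zeta$. Given an agreeing value of $\widehat\psi$, the two probabilities of heads differ by $2^{-k}\mathbb E(\widehat\psi\,\widehat r)_-$. This is at most $\zeta$, because $\widehat\psi\,\widehat r<0$ requires an estimation error above $1/8$.

The two capped audits can therefore be coupled to agree except with probability $C_1N'(k+1)\zeta$. This is at most $0.01$ for some $K\le C\Lambda$. Each evaluation or toss uses at most $C(K+J)$ labels, so at most $CN'\Lambda$ exact labels are used.

**Noisy labels.** Replace each exact label by the majority of $C\Lambda(1-2\eta)^{-2}$ repetitions. By the Azuma–Hoeffding inequality and a union bound, all majorities are correct with probability at least $0.99$. The four failure probabilities sum to less than $0.1$, and the label count is as stated. □

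## E Proofs of the Extensions

### E.1 Proof of Proposition 5.6

*Proof.* We use the standard proof of the level-one inequality (O'Donnell, 2014, Chapter 5). Code the assignments as $\pm1$. The norm of the first-order part of $X_i$ is the supremum of $\mathbb E[X_i\chi]$ over $\chi=\sum_jw_jZ_j$ with $\sum_jw_j^2=1$. For $t\ge1$, (10) and Hoeffding's inequality give

$$\mathbb E[X_i\chi]\le t\|X_i\|_1+\|X_i\|_\infty\,\mathbb E(|\chi|-t)_+\le Ct+Ch^{-1}e^{-t^2/2}.$$

Taking $t=\sqrt{2\log(e/h)}$ bounds the squared norm by $C\log(e/h)$.

In (7), a singleton lies in at most $D$ footprints, and a larger set lies in at most $D_2$. Hence

$$\operatorname{Var}\widehat\tau\le\frac Cn\Big\{D\log(e/h)+\frac{D_2}h\Big\}.$$

Combine this with the bias bound (9) and substitute the bandwidth. □

### E.2 Proof of Proposition 5.7

*Proof.* (a) Apply Theorem 5.1 conditionally on the frozen assignments, and average. This gives $\beta(g)\ge\beta_0$. The modified $P_t$ is still a self-adjoint contraction, and the edge weights are still symmetric. The proof in Appendix B.2 therefore applies unchanged.

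(b) Here $k=1$, so $\psi=(2g-1)\mathbf 1_B$. Let $Z'\sim P_{h^2}(Z,\cdot)$. Expanding $\mathsf R(\tau_ig)$ gives

$$\mathbb E[U\tau_ig]=\mathbb E[\psi g\,\mathsf R\tau_i]+\mathbb E\big[\mathbf 1_B(Z)\mathbf 1\{g(Z')\ne g(Z)\}\,\tau_i(Z')\big]+\mathbb E[\lambda g\tau_i].$$

The last two terms integrate $\tau_i$ against a nonnegative measure. Setting $\tau_i\equiv1$ shows that this measure has mass $a$. Let $Q_i$ be its normalization. The first term has absolute value at most $\beta^{1-1/q}Lh^s$, so it adds at most $4Lh^s\beta_0^{-1/q}$ to (9). The bounds in (10) are unchanged. □
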